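# Label-Aware Neural Tangent Kernels of Every Degree: Sharp Error Rates in Width and Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, He and Su (2020) approximated the tangent kernel of a width-$m$ network trained for time $t$ by an explicit quadratic function of the labels. Their error bound is $\tilde O(t^5/m^2)$ in the worst case, and it requires $t\lesssim m^{1/3}$ and a well-conditioned kernel matrix. We determine the optimal rate for this problem at every degree. For even $k$, we construct a kernel of degree $k$ in the labels whose error is $\tilde O(t^{k+3/2}/m^{k/2+1})$ for $1\le t\le m^{1/2-\epsilon}$. The bound holds at any fixed depth, for all binary labelings at once, and with no conditioning assumption. The original quadratic kernel attains it, with error $\tilde O(t^{7/2}/m^2)$. We then prove that no kernel of degree at most $k+1$ can improve on this rate by more than logarithmic factors. The lower bound uses two hidden layers, and we show that one hidden layer allows a strictly better rate.

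## 1 Introduction

Wide neural networks (NNs) are often studied through their tangent kernel $K_t(x,x')=\nabla f(x,\theta_t)^\top\nabla f(x',\theta_t)$. Under gradient flow on the squared loss, predictions satisfy
$$\frac{d}{dt}f(x,\theta_t)=\frac1n\sum_{i=1}^nK_t(x,x_i)\,\bigl(y_i-f(x_i,\theta_t)\bigr).$$
At infinite width, $K_t$ stays equal to the neural tangent kernel (NTK), which does not involve the labels. At finite width it moves, and its motion depends on the labels.

Chen, He and Su (2020), cited below as CHS, proposed to capture this dependence in closed form. Their Theorem 2.1 concerns a kernel $\hat K_t$ that is quadratic in $y$. Write $\lambda$ for the smallest eigenvalue of the initial kernel matrix. Up to logarithms, and for $1\le t\lesssim m^{1/3}\wedge\sqrt{\lambda m/n}$, their bound reads
$$|K_t-\hat K_t|\lesssim t^4\,(t\wedge n/\lambda)/m^2 .$$
CHS also suggested studying higher degrees, which correspond to higher levels of the Hoeffding decomposition. This leads to the question we answer: *how closely can a kernel of a given degree in the labels follow the trained kernel?*

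Theorem 2.1 gives an upper bound at every degree. For $\hat K_t$ it gives $\tau^{7/2}/m^2$, where $\tau=t\wedge n/\lambda\ge1$. For example, at $t=n/\lambda=m^{1/3}$ the guarantee improves from $m^{-1/3}$ to $m^{-5/6}$. The new bound also reaches $t=\infty$ when $n/\lambda\le m^{1/2-\epsilon}$.

Theorem 2.2 is a matching lower bound. It applies to every polynomial in the labels, including those whose coefficients depend on the initialization. Proposition 2.3 shows that the half-integer exponent is caused by depth.

### 1.1 Related Work

**Kernels and their corrections.** The NTK limit was developed by Jacot et al. (2018), Lee et al. (2019) and Chizat et al. (2019). Dyer and Gur-Ari (2020) and Roberts et al. (2022) derive perturbative corrections in $1/m$. Our construction is a perturbation series of the same kind. The contribution here is its error analysis and its optimality.

**The neural tangent hierarchy (NTH).** The closest upper bound is due to Huang and Yau (2020). Their hierarchy truncated at order $k+2$ uses the same initial tensors as our degree-$k$ kernel. For even $k$ and $t\ge1$, its error bound is
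$$\frac{t^{k+2}}{m^{k/2+1}}\Bigl(1+\frac{t^2(t\wedge n/\lambda)}m\Bigr),\qquad t\lesssim\sqrt{\lambda m/n}\wedge m^{(k+2)/(2k+6)},$$
up to logarithms. Their approximation solves a nonlinear differential equation and is not a polynomial in the labels. Our bound is smaller by a factor of at least $\sqrt t$ and needs no lower bound on $\lambda$. We use their observation that the odd tensors of the hierarchy are unusually small.

**Sharp dependence on time.** Boix-Adserà and Littwin (2023) give a tight bound on the linearization error of the *training predictions* of general rescaled models. Two of their ideas appear here. The first is to use the smoothing of the kernel semigroup in place of a spectral gap. The second is their hard instance, a one-parameter quadratic model with initial slope $t^{-1/2}$. We show that a randomly initialized deep network can produce a similar instability, and that it is visible in the kernel at every even degree.

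**Tensor programs.** Our bookkeeping uses the programs of Yang (2020). Related moment bounds and quantitative limits appear in Golikov and Yang (2022) and Agazzi et al. (2026). We prove the estimates we need directly.

### 1.2 Preliminaries

The network has $H\ge1$ hidden layers of width $m$:
$$z^1=W^1x,\qquad z^{\ell+1}=m^{-1/2}W^{\ell+1}\sigma(z^\ell),\qquad f(x,\theta)=m^{-1/2}a^\top\sigma(z^H).$$
All entries of $\theta_0$ are independent $N(0,1)$. All layers follow gradient flow on $\frac1{2n}\sum_i(f(x_i,\theta)-y_i)^2$. We evaluate the kernel at a fixed pair $x,x'$, which may or may not be training inputs.

**Assumption 1.** The activation $\sigma$ is smooth, and each of its derivatives of order at least one is bounded. All inputs have norm at most $C_0$, and $n\le m^{C_0}$.

This covers tanh, sigmoid, softplus and GELU. The input dimension is arbitrary, and we drop the linear independence condition of CHS. In the other direction, CHS bound only nine derivatives of $\sigma$, and they state an exponentially small failure probability where ours is polynomially small. Polynomial growth of $n$ is a standing convention in Huang and Yau (2020), on which CHS rely.

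We write $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|u\|$. Let $F(\theta)=(f(x_i,\theta))_i$, let $\mathbf K(\theta)$ be the $n\times n$ kernel matrix, and set
$$A=\mathbf K/n,\quad \lambda=\lambda_{\min}(\mathbf K(\theta_0))\ge0,\quad r(t)=y-F(\theta_t),\quad \rho=r(0),\quad \mathsf k(\theta)=\nabla f(x,\theta)^\top\nabla f(x',\theta).$$
For a smooth function $\phi(\theta)$, define $D_i\phi=\nabla f(x_i,\cdot)^\top\nabla\phi$ and $D_u=\frac1n\sum_iu_iD_i$. Then
$$\tfrac{d}{dt}\phi(\theta_t)=(D_{r(t)}\phi)(\theta_t),\qquad \dot r=-A(\theta_t)\,r. \tag{1}$$
The tensors of the NTH are $K^{(p+2)}(x,x',x_{i_1},\dots,x_{i_p})=D_{i_p}\cdots D_{i_1}\mathsf k$.

## 2 Construction and Optimality of Higher-Degree Label-Aware NTKs

### 2.1 Label-Aware NTK via Expanding the NTH in the Labels

For paths $u^1,\dots,u^p$ in $\mathbb R^n$, define the Chen–Fliess integrals (Fliess, 1981)
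$$I_p[\phi;u^1,\dots,u^p](t)=\int_{t>t_1>\dots>t_p>0}\bigl(D_{u^p(t_p)}\cdots D_{u^1(t_1)}\phi\bigr)(\theta_0)\,dt_1\cdots dt_p .$$
Start from $\phi_0=I_0[\phi]=\phi(\theta_0)$ and $r_1(t)=e^{-tA_0}\rho$. Then define recursively, with all $j_i\ge1$,
$$\phi_j=\sum_{p=1}^j\ \sum_{j_1+\dots+j_p=j}I_p[\phi;r_{j_1},\dots,r_{j_p}],\qquad r_{j+1}(t)=-\int_0^te^{-(t-t')A_0}\sum_{i=1}^{j}A_i(t')\,r_{j+1-i}(t')\,dt' . \tag{2}$$
By (1), $\phi_j(t)$ and $r_j(t)$ are the Taylor coefficients at $s=0$ of $\phi(\theta_t)$ and $r(t)$ when the labels are $F(\theta_0)+s\rho$. They are homogeneous polynomials of degree $j$ in $\rho$. Our kernel is
$$K^{[k]}_t(x,x')=\sum_{j=0}^k\mathsf k_j(t).$$
It has degree at most $k$ in $y$. In the eigenbasis of $A_0$, every integrand in (2) is an exponential polynomial, so $K_t^{[k]}$ has a closed form. The kernel of CHS is
$$\hat K_t=\mathsf k_0+I_1[\mathsf k;r_1]+I_2[\mathsf k;r_1,r_1]=K_t^{[2]}-I_1[\mathsf k;r_2].$$

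The error is governed by the quantities
$$\tau=t\wedge\frac n\lambda,\qquad R^2=\rho^\top\Bigl(\mathbf K(\theta_0)+\frac n\tau I\Bigr)^{-1}\rho,\qquad \eta=R\sqrt{\frac\tau m},\qquad \omega=1\wedge\frac{\tau+\sqrt\tau}{\sqrt m}.$$

**Theorem 2.1 (Validity of $K_t^{[k]}$).** Let Assumption 1 hold. Fix an even $k\ge0$ and $\epsilon,D>0$. There is a constant $C=C(H,\sigma,C_0,k,\epsilon,D)$ such that, for large $m$ and with probability at least $1-m^{-D}$, the following hold for all $y\in\mathbb R^n$ and all $t\in(0,\infty]$.

(a) If $\tau\le m$ and $\eta\le m^{-\epsilon}$, then
$$|K_t(x,x')-K_t^{[k]}(x,x')|\le(\log m)^C\,\frac R{\sqrt m}\,\eta^k\,(\eta+\omega).$$

(b) If $\|y\|\le1$ and $\tau\le m^{1/2-\epsilon}$, then
$$|K_t(x,x')-K_t^{[k]}(x,x')|\le(\log m)^C\,\frac{\tau^{k+1}+\tau^{k+3/2}}{m^{k/2+1}} .$$
For $k=2$, the same bound holds with $\hat K_t$ in place of $K_t^{[2]}$.

Part (a) adapts to the labels. For instance, when $R=O(1)$ it applies up to $\tau=m^{1-3\epsilon}$.

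Part (b) also controls the Hoeffding decomposition. For conditionally independent binary labels, truncation at level $k$ is the $L^2$ projection onto polynomials of degree at most $k$. Its $L^2$ error is therefore at most the bound in (b).

### 2.2 The Limits of Label-Awareness

Could another polynomial do better than this Taylor expansion? In the worst case it cannot.

**Theorem 2.2 (Optimality).** Let $H=2$ and $\sigma(z)=\sqrt2\,\mathbb E|z+G|$, where $G\sim N(0,1)$. Fix an even $k\ge0$ and $\epsilon>0$. There is a constant $B$ with the following property. Suppose that $n$ is a multiple of $2k+4$ and
$$(\log m)^B\le t\le m^{1/2-\epsilon},\qquad t^2(\log m)^B\le n\le m .$$
Then there are deterministic inputs $x_1,\dots,x_n,x$ of bounded norm such that, with probability $1-o(1)$ as $m\to\infty$,
$$\inf_{\deg\Pi\le k+1}\ \max_{y\in\{\pm1\}^n}\bigl|K_t(x,x)-\Pi(y)\bigr|\ \ge\ (\log m)^{-B}\,\frac{t^{k+3/2}}{m^{k/2+1}} .$$
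The polynomial $\Pi$ may depend on the inputs, on $t$ and on $\theta_0$.

We note three consequences.

1. The instance satisfies the assumptions of CHS on the activation and the inputs, and it has $\lambda\gtrsim1$. With the smallest allowed $n$ and $t\le m^{1/4-\epsilon}$, it also lies in their time window. So the exponent $7/2$ is optimal under their hypotheses too.
2. Taking $k=0$, *every* label-agnostic kernel has worst-case error at least $t^{3/2}/m$, up to logarithms. On the same inputs, the error of $\hat K_t$ is smaller by a factor $\tilde O(t^2/m)$.
3. As $t$ approaches $\sqrt m$, the rate approaches $m^{-1/4}$ for every fixed $k$. The worst-case gain from raising the degree thus vanishes at the end of the range in Theorem 2.1(b).

### 2.3 Understanding the Role of Depth

The hard instance consists of two clusters. They are tuned so that their average features in the last hidden layer are almost proportional. One direction in label space then has slope only about $t^{-1/2}$. The tuning depends on the variance that the first layer passes to the second, and training changes this variance. The slope therefore grows like $t^{-1/2}\cosh(ct/\sqrt m)$, and the kernel moves with it.

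This mechanism needs a second hidden layer. With only one, the rate improves.

**Proposition 2.3 (One hidden layer).** If $H=1$ and $\tau\ge1$, the bound for $K_t^{[k]}$ in Theorem 2.1(b) can be replaced by $(\log m)^C\tau^{k+1+\epsilon}/m^{k/2+1}$.

All proofs are in the appendices.

## 3 Conclusion

We have determined, up to logarithms, the worst-case accuracy of label-aware kernels of each fixed degree for smooth networks. We close with three questions that our results leave open.

**Other depths and the end of training.** The lower bound is proved for two hidden layers and finite time. We have not proved a matching bound for $H=1$, for each $H\ge3$ separately, or at $t=\infty$.

**Specific activations.** The hard instance uses a scaling identity of its activation. The optimal exponent for a given activation, such as tanh, may be smaller.

**Less smoothness.** Our proofs do not cover ReLU, and we have not tried to minimize the number of derivatives used.

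## A Technical Details

Throughout, $m$ is large. The symbol $\Lambda$ denotes a power of $\log m$. Its exponent may change from line to line, but depends only on $H,\sigma,C_0,k,\epsilon,D$.

### A.1 Estimates for the hierarchy

Call a random variable $X$ *tame* if, for some constant $C$, $\|X\|_{L^p}\le(p\log m)^C$ for all $p\ge2$. Finite sums and products of tame variables are tame. So is a maximum of polynomially many with a common $C$, as one sees by using the exponent $p\log m$. The norms $m^{-1/2}\|W^\ell\|_{\rm op}$, $\ell\ge2$, are tame.

By Markov's inequality, a tame variable is at most $\Lambda$ with probability $1-m^{-D}$. Each proof uses finitely many formulas, each with polynomially many choices of inputs. We work on the event that all the resulting tame variables are at most $\Lambda$. This event involves neither $y$ nor $t$.

We generate *vectors* (functions of $\theta$ with values in $\mathbb R^m$, each assigned to a hidden layer) and *scalars* by finitely many uses of these rules.

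- **(R1)** For inputs $x,\tilde x$, the function $W^1x$ is a layer-1 vector and $x^\top\tilde x$ is a scalar. Also, $a$ is a layer-$H$ vector.
- **(R2)** For $\ell\ge2$, $m^{-1/2}W^\ell$ maps layer-$(\ell-1)$ vectors to layer-$\ell$ vectors, and its transpose maps them back.
- **(R3)** A fixed smooth function whose derivatives have polynomial growth, applied coordinatewise to vectors of one layer and to scalars, gives a vector of that layer.
- **(R4)** The average of the coordinates of a vector is a scalar.

A *field* is a vector field on parameter space of the following form. Its $a$-block is a layer-$H$ vector. Its $W^1$-block is a finite sum of terms $vx^\top$. For $\ell\ge2$, its $W^\ell$-block is a finite sum of terms $m^{-1/2}v\tilde v^\top$. Here $v,\tilde v$ are vectors of the matching layers. We write $\partial_V$ for the derivative along $V$.

**Lemma A.1.** Let $v$ be a vector, $\phi$ a scalar, and $U,V$ fields.

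(i) $m\nabla\phi$ is a field and $U^\top V/m$ is a scalar. The operator $\partial_V$ preserves vectors, scalars and fields.

(ii) At $\theta_0$, the following are tame:
$$|v|_\infty,\quad\|\nabla v\|_{\rm op},\quad|\phi|,\quad\sqrt m\,|\nabla\phi|,\quad\sqrt m\,|\phi-\mathbb E\phi|,\quad|V|/\sqrt m,\quad\|\nabla V\|_{\rm op}.$$

*Proof.* (i) The claim on $U^\top V/m$ is immediate. The claim on $\partial_V$ follows by induction on the rules. In (R2), a term $m^{-1/2}v'\tilde v^\top$ of $V$ contributes $v'\cdot(\tilde v^\top v/m)$ to $\partial_V(m^{-1/2}Wv)$, and this is a vector.

For the gradient, we show by the same induction that $m\nabla\phi$ and $(\nabla v)^\top\tilde v$ are fields, for every $\tilde v$ in the layer of $v$. Rule (R1) is clear. For (R2),
$$\bigl(\nabla(m^{-1/2}Wv)\bigr)^\top\tilde v=m^{-1/2}\tilde vv^\top+(\nabla v)^\top(m^{-1/2}W^\top\tilde v),$$
with the first term in the $W$-block. Rule (R3) is the chain rule, and in (R4) we have $m\nabla\phi=(\nabla v)^\top\mathbf 1$.

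(ii) We use induction and the Gaussian inequality $\|g-\mathbb Eg\|_{L^p}\le C\sqrt p\,\||\nabla g|\|_{L^p}$ (Pisier, 1986). Rules (R1), (R3) and (R4) follow directly from the chain rule.

For $v'=m^{-1/2}Wv$, the norm $|v'|/\sqrt m$ is tame, and so is
$$\|\nabla v'\|_{\rm op}\le m^{-1/2}\bigl(\|W\|_{\rm op}\|\nabla v\|_{\rm op}+|v|\bigr).$$
Hence each $v'_l-\mathbb Ev'_l$ is tame. Permuting the neurons of a layer shows that the coordinates of $v'$ have the same law, so $(\mathbb Ev_l')^2\le\mathbb E|v'|^2/m$. Thus $|v'|_\infty$ is tame. The transpose is handled identically.

The bound on $\phi-\mathbb E\phi$ follows from the same Gaussian inequality. The bounds for fields follow from the product rule. ∎

Since $f(x)/\sqrt m$ is a scalar, $V_x=\sqrt m\,\nabla f(x)$ is a field. Moreover $\sqrt mD_i=\partial_{V_{x_i}}$, and kernel entries are scalars.

Call a scalar *even* or *odd* according to its behavior under $a\mapsto-a$. Kernel entries are even, and $D_i$ reverses parity. Odd scalars have mean zero, so they are at most $\Lambda m^{-1/2}$ at $\theta_0$.

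Put $J^*u=\frac1n\sum_iu_i\nabla f(x_i,\theta_0)$, so that $|J^*u|^2=\langle u,A_0u\rangle$. At $\theta_0$, for every scalar $\phi$ and $p\ge1$, Lemma A.1 gives
$$|D_{u^p}\cdots D_{u^1}\phi|\le\Lambda m^{-p/2}\,|J^*u^p|\prod_{i<p}\|u^i\|, \tag{3}$$
$$|D_{u^p}\cdots D_{u^1}\phi|\le\Lambda m^{-(p+1)/2}\prod_{i\le p}\|u^i\|\qquad(\phi\text{ even},\ p\text{ odd}). \tag{4}$$
When every argument of an NTH tensor is contracted, we gain two factors of the form $|J^*u|$.

**Lemma A.2.** For fixed $q\ge2$, at $\theta_0$,
$$\bigl|\langle u^1,(D_{u^q}\cdots D_{u^3}A)u^2\rangle\bigr|\le\Lambda m^{-(q-2)/2}\sum_{i\ne j}|J^*u^i|\,|J^*u^j|\prod_{l\ne i,j}\|u^l\| .$$

*Proof.* Take $q$ inputs, with fields $V_1,\dots,V_q$. We claim that
$$\partial_{V_q}\cdots\partial_{V_3}(V_1^\top V_2)=\sum_{i\ne j}V_i^\top M_{ij}V_j .$$
Here $M_{ij}$ is a polynomial in Jacobians $\nabla U$ and their transposes, where the fields $U$ are built only from the inputs in positions other than $i$ and $j$.

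For $q=2$, take $M_{12}=I$. The induction step follows from the identities
$$\partial_V(V_i^\top MV_j)=V^\top(\nabla V_i)^\top MV_j+V_i^\top(\partial_VM)V_j+V_i^\top M(\nabla V_j)V,$$
$$\partial_V(\nabla U)=\nabla(\partial_VU)-(\nabla U)(\nabla V).$$

By Lemma A.1, $\|M_{ij}\|_{\rm op}\le\Lambda$. Since $M_{ij}$ does not involve positions $i$ and $j$, we can contract those positions first. This replaces $V_i,V_j$ by $\sqrt mJ^*u^i,\sqrt mJ^*u^j$. For each remaining position, use $\frac1n\sum_\iota|u_\iota|\le\|u\|$. Finally, the NTH tensor is $m^{-q/2}$ times the left side of the claim. ∎

The next lemma controls scalars away from initialization.

**Lemma A.3.** Fix a scalar $\phi$ and $\epsilon>0$. For every continuous path $u$ with $\int_0^T\|u\|\le m^{1/2-\epsilon}$, the solution of $\dot\theta=\frac1n\sum_iu_i(t)\nabla f(x_i,\theta)$ started at $\theta_0$ satisfies $|\phi(\theta_t)|\le\Lambda$ on $[0,T]$.

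*Proof.* Let $\zeta=m^{-\epsilon}$ and $g^{[p]}=I_p[g;u,\dots,u]$. These are the Taylor coefficients in $s$ of $g$ along the flow driven by $su$, so they obey the product and chain rules for power series. By Lemma A.1, $|g^{[p]}|_\infty\le\Lambda\zeta^p$ for vectors and scalars. Also $|\theta^{[p]}|\le\Lambda\sqrt m\,\zeta^p$ for $p\ge1$. Set $\tilde\theta_t=\sum_{p\le N}\theta^{[p]}(t)$.

*The approximate path.* We claim that for each vector or scalar $g$ there is $c_g$, independent of $N$, such that for all large fixed $N$,
$$\Bigl|g(\tilde\theta_t)-\sum_{p\le N}g^{[p]}(t)\Bigr|_\infty\le\Lambda m^{c_g}\zeta^{N+1}. \tag{5}$$
We check the four rules.

- Rule (R1) has no error, and (R4) does not increase the error.
- In (R2), $\|m^{-1/2}W^{[p]}\|_{\rm op}\le\Lambda\zeta^p$. The previous error is multiplied by at most $\Lambda\sqrt m$. The discarded products, of total order above $N$, contribute at most $\Lambda\sqrt m\,\zeta^{N+1}$.
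- In (R3), the previous errors are at most $1$ for large $N$, so they are multiplied by at most $\Lambda$. It remains to apply Taylor's formula on $s\in[0,1]$, with the function evaluated at the arguments $\sum_{p\le N}s^pg^{[p]}$. The $i$-th derivatives of these arguments are at most $\Lambda\zeta^i$, so the remainder is at most $\Lambda\zeta^{N+1}$.

This proves (5).

Apply (5) to all vectors and scalars used to build $\phi$ and the fields $V_{x_i}$. For large $N$, they are all bounded by $\Lambda$ at $\tilde\theta_t$. Since $\dot\theta^{[p+1]}=\frac1{n\sqrt m}\sum_iu_iV_{x_i}^{[p]}$, we may also fix $N$ so large that
$$\Bigl|\dot{\tilde\theta}_t-\tfrac1{n\sqrt m}\sum_iu_i(t)V_{x_i}(\tilde\theta_t)\Bigr|\le m^{-2}\|u(t)\| .$$

*Stability.* Suppose $\Delta=|\theta-\tilde\theta_t|\le1$. We use one more induction on the rules, with the bounds at $\tilde\theta_t$. It shows that between $\tilde\theta_t$ and $\theta$, these vectors and fields change by at most $\Lambda\Delta$ in Euclidean norm, and these scalars by at most $\Lambda\Delta/\sqrt m$. In (R3), the induction hypothesis keeps all arguments bounded by $\Lambda$.

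Gronwall's inequality now gives $|\theta_t-\tilde\theta_t|\le m^{-3/2}e^{\Lambda\zeta}$ as long as this distance is at most $1$. The bound is less than $1$, so it holds on all of $[0,T]$. Hence $|\phi(\theta_t)|\le\Lambda$. ∎

### A.2 Proof of Theorem 2.1

Fix $T<\infty$ and any $\tau$ with $T\wedge n/\lambda\le\tau\le m$. The theorem uses the smallest such $\tau$. Define
$$\|u\|_\pm=\|(I+\tau A_0)^{\pm1/2}u\|,\qquad \|u\|_X=\int_0^T\|u(t)\|_+\,dt .$$
The norms $\|\cdot\|_+$ and $\|\cdot\|_-$ are dual. We have
$$\|u\|_-\le\|u\|\le\|u\|_+,\qquad|J^*u|\le\tau^{-1/2}\|u\|_+,\qquad\tau\|\rho\|_-=\sqrt m\,\eta .$$

**Step 1: the semigroup.** We claim that
$$\int_0^T\|(I+\tau A_0)e^{-tA_0}\|_{\rm op}\,dt\le\Lambda\tau. \tag{6}$$
For $t\le\tau$, the integrand is at most $1+\tau\min(\|A_0\|_{\rm op},1/t)$, and $\|A_0\|_{\rm op}\le\Lambda$. If $T>\tau$, then $A_0\succeq I/\tau$, so for $t>\tau$ the integrand is at most $2e^{-t/\tau}$. This proves (6). In particular, $\|r_1\|_X\le\Lambda_1\sqrt m\,\eta$ for a fixed power $\Lambda_1$ of $\log m$.

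**Step 2: the coefficients.** For $p\ge1$, let
$$\mathcal B_p[u^0,\dots,u^p](t)=-\int_0^te^{-(t-t')A_0}\,I_p[A;u^1,\dots,u^p](t')\,u^0(t')\,dt' .$$
Lemma A.2 and duality give
$$\|(D_{u^p}\cdots D_{u^1}A)u^0\|_-\le\Lambda\tau^{-1}m^{-p/2}\prod_{i=0}^p\|u^i\|_+ .$$
The factor $\tau^{-1}$ cancels the factor $\tau$ in (6). Using also (3), we obtain for every scalar $\phi$
$$\|\mathcal B_p\|_X\le\Lambda m^{-p/2}\prod_{i=0}^p\|u^i\|_X,\qquad \sup_{t\le T}|I_p[\phi]|\le\Lambda\tau^{-1/2}m^{-p/2}\prod_{i=1}^p\|u^i\|_X . \tag{7}$$
By (4), both bounds gain a factor $\omega$ when $p$ is odd, provided $\phi$ is even in the second.

By (2), for $j\ge2$, $r_j$ is the sum of $\mathcal B_p[r_{j_0},\dots,r_{j_p}]$ over $p\ge1$ and $j_0+\dots+j_p=j$. Induction gives, for $j\ge1$,
$$\|r_j\|_X\le\Lambda\sqrt m\,\eta^j,\qquad\sup_{t\le T}|\phi_j|\le\Lambda\tau^{-1/2}\eta^j. \tag{8}$$

*The first bound gains a factor $\omega$ when $j$ is even.* Indeed, in each term either $p$ is odd, or an odd number of indices sum to $j$ and one of them is even.

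*The second bound gains a factor $\omega$ when $\phi$ is even and $j$ is odd.* Here either $p$ is odd, or an even number of indices sum to $j$ and one of them is even.

**Step 3: the remainder.** Assume $0<\eta\le m^{-\epsilon}$; the case $\rho=0$ is trivial. The gradient flow exists for all time, because $|\theta_t-\theta_0|^2\le t\|\rho\|^2/2$.

Let $T'\le T$ be maximal with $\int_0^{T'}\|r\|_+\le2\Lambda_1\sqrt m\,\eta$. On $[0,T']$, Lemma A.3 applies with $u=r$ and exponent $\epsilon/2$. Take $N=k+2+\lceil2/\epsilon\rceil$ and iterate (1) $N$ times. Bounding the last integrand by Lemma A.3, we find that every kernel entry $\phi$ satisfies
$$\Bigl|\phi(\theta_t)-\sum_{p<N}I_p[\phi;r,\dots,r](t)\Bigr|\le\Lambda\eta^N . \tag{9}$$
Duhamel's formula for $\dot r=-A(\theta_t)r$, together with (6), now gives on $[0,T']$
$$r=r_1+\sum_{p=1}^{N-1}\mathcal B_p[r,\dots,r]+E,\qquad\|E\|_X\le\Lambda\tau\eta^N\sqrt m\,\eta\le\sqrt m\,\eta^{k+2}. \tag{10}$$
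By (7), $\int_0^{T'}\|r\|_+\le\Lambda_1\sqrt m\,\eta+\Lambda\sqrt m\,\eta^2<2\Lambda_1\sqrt m\,\eta$. Hence $T'=T$.

Substitute (10) into itself and use multilinearity and (7). Induction on $l$ gives
$$\Bigl\|r-\sum_{j\le l}r_j\Bigr\|_X\le\Lambda\sqrt m\,\eta^{l+1},\qquad 0\le l\le k+1 .$$
Inserting this into (9) for $\phi=\mathsf k$ yields
$$\Bigl|\mathsf k(\theta_T)-\sum_{j\le k+1}\mathsf k_j(T)\Bigr|\le\Lambda\tau^{-1/2}\eta^{k+2}.$$
Since $k+1$ is odd, $|\mathsf k_{k+1}|\le\Lambda\tau^{-1/2}\eta^{k+1}\omega$. As $\tau^{-1/2}\eta=R/\sqrt m$, part (a) follows for finite times.

For $t=\infty$, the condition $\tau\le m$ forces $\lambda>0$, and all the bounds above are uniform in $T\ge n/\lambda$. So $r$ and the $r_j$ are integrable on $[0,\infty)$. By (9), $|\dot\theta|^2=\langle r,Ar\rangle\le\Lambda\|r\|^2$. Thus $\theta_t$ and the $\mathsf k_j(t)$ converge, and we pass to the limit.

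**Step 4: part (b).** The scalars $f(x_i)/\sqrt m$ are odd, so $\|\rho\|\le\Lambda$. Therefore $R\le\Lambda\sqrt\tau$ and $\eta\le\Lambda\tau/\sqrt m$. Part (a), with $\epsilon/2$, gives the stated bound. Finally, by (4) and Step 2,
$$|K_T^{[2]}-\hat K_T|=|I_1[\mathsf k;r_2]|\le\Lambda m^{-1}\|r_2\|_X\le\Lambda m^{-1}\cdot\tau m^{-1}\|r_1\|_X^2\le\Lambda\tau^3/m^2 .$$
The middle inequality applies (4) and (6) to $r_2=\mathcal B_1[r_1,r_1]$. ∎

### A.3 Proof of Theorem 2.2

Write $T$ for the training time. Set
$$j=k+2,\qquad\eta=T/\sqrt m,\qquad\vartheta=(\log m)^{-B/4},\qquad\delta=\vartheta T^{-1/2}.$$
The hypotheses give
$$T^{-1}\le\vartheta\delta,\qquad m^{-1/2}+n^{-1/2}\le2\vartheta/T .$$
The exponents in $\Lambda$ will not depend on $B$, which is chosen last.

**The instance.** Let $\psi(z,u)=\sqrt2\,\mathbb E|z+\sqrt u\,G|$. Then
$$\mathbb E\sigma(z+\sqrt v\,G)=\psi(z,1+v),\qquad\psi(\gamma z,\gamma^2u)=\gamma\psi(z,u)\quad(\gamma>0). \tag{11}$$
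Split $[n]$ into two equal clusters $c=1,2$. Put $\beta_1=1$, $\beta_2=\frac12$ and $\gamma_c=(1+\beta_c^2)^{1/2}$. With $e_0,\dots,e_n$ the standard basis of $\mathbb R^{n+1}$, take
$$x_\iota=\gamma_c\alpha e_0+\beta_ce_\iota\quad(\iota\text{ in cluster }c),\qquad x=x'=\mu e_0 .$$
The bounded parameters $\alpha$ and $\mu$ are chosen in Lemma A.5. The Gram matrix of the training inputs is at least $I/4$.

Let $w=W^1e_0$, $W=W^2$ and $\nu_c(z)=\operatorname{Var}\sigma(\gamma_cz+\beta_cG)$. Define
$$\xi=m^{-1/2}W\sigma(\alpha w),\qquad\mathsf u_c=\gamma_c^{-2}\Bigl(1+\frac1m\sum_l\nu_c(\alpha w_l)\Bigr),\qquad\Psi(u)=\frac1m\sum_la_l\psi(\xi_l,u),$$
and put $\mathsf d^\iota=f(x_\iota)/\sqrt m-\gamma_c\Psi(\mathsf u_c)$. Since $|\sigma'|\le\sqrt2$, we have $\nu_c\le2\beta_c^2$ and $\mathsf u_c\in[\frac12,2]$. We may therefore cut $\psi$ off in $u$ so that (R3) applies.

Let $\bar\gamma^2=(\gamma_1^2+\gamma_2^2)/2$. Let $\mathbf p,\mathbf q\in\mathbb R^n$ be the orthonormal vectors with cluster values $(\gamma_1,\gamma_2)/\bar\gamma$ and $(\gamma_2,-\gamma_1)/\bar\gamma$. Then, identically in $\theta$,
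$$F/\sqrt m=\mathsf b\,\mathbf p+\mathsf a\mathsf s\,\mathbf q+\mathsf d, \tag{12}$$
where
$$\mathsf s=\mathsf u_1-\mathsf u_2,\qquad\mathsf a=\frac{\gamma_1\gamma_2}{2\bar\gamma}\int_0^1\Psi'(\mathsf u_2+v\mathsf s)\,dv,\qquad\mathsf b=\frac1{2\bar\gamma}\sum_c\gamma_c^2\Psi(\mathsf u_c).$$
The scalars $\mathsf a,\mathsf b$ are odd, and $\mathsf s,\mathsf k$ are even. All four are built from multiples of $e_0$ alone.

For scalars $\phi,\phi'$, let $\Gamma(\phi,\phi')=m\nabla\phi^\top\nabla\phi'$. This is a scalar by Lemma A.1, and its parity is the product of their parities. Write $\Gamma_0$ for its value at $\theta_0$. The next two lemmas are proved in Appendix B.

**Lemma A.4.** If the fields $U_1,\dots,U_p$ are built from multiples of $e_0$ and training inputs other than $x_\iota$, then $\sqrt m\,\partial_{U_p}\cdots\partial_{U_1}\mathsf d^\iota$ is tame at $\theta_0$.

**Lemma A.5.** There are constants $\mu,c_0>0$ and a bounded choice of $\alpha$ such that $\mathbb E\mathsf s=\delta$ and the following hold with probability $1-o(1)$. The Gram matrix of $(\mathsf a,\mathsf b)$ under $\Gamma_0$ is at least $c_0I$. Each of $\Gamma_0(\mathsf s,\mathsf s)$, $\Gamma_0(\mathsf k,\mathsf s)$ and $\lambda$ is at least $c_0$.

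We first compute the polynomial $\mathsf k_j(T)$ at an arbitrary $\rho$ with $\|\rho\|\le1$. Subscripts denote the Taylor coefficients (2), and all estimates are uniform on $[0,T]$. Write
$$P=\langle\mathbf p,r\rangle,\qquad Q=\langle\mathbf q,r\rangle,\qquad\kappa=\langle\mathbf q,\rho\rangle,\qquad\mathcal Ig(t)=m^{-1/2}\int_0^tg .$$
Note that $P_0=Q_0=0$ and $|\mathcal Ig|\le\eta\sup|g|$.

**Step 1: preliminary bounds.** Apply (8) with $\tau=T$. For $i\ge1$ and any scalar $\phi$,
$$\|r_i\|_X\le\Lambda\sqrt m\,\eta^i,\qquad|\phi_i|\le\Lambda T^{-1/2}\eta^i. \tag{13}$$
By Lemma A.1, $\mathsf a_0$, $\mathsf b_0$ and $\mathsf s_0-\delta$ are $O(\Lambda m^{-1/2})$. So for $\mathsf a$ and $\mathsf s$, the second bound in (13) also holds at $i=0$.

Consider index tuples $(\iota,i_1,\dots,i_p)$. Lemma A.4 applies unless $\iota$ equals one of the other indices. The exceptional tuples form a fraction at most $p/n$, and on them we use Lemma A.1. The root mean square of $m^{p/2}D_{i_p}\cdots D_{i_1}\mathsf d^\iota$ over all tuples is therefore at most $\Lambda(m^{-1/2}+n^{-1/2})$.

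The same holds for $\Gamma(\phi,\mathsf d^\iota)=\partial_{m\nabla\phi}\mathsf d^\iota$ when $\phi\in\{\mathsf a,\mathsf b,\mathsf s,\mathsf k\}$. By Cauchy–Schwarz, for $i\ge0$,
$$\|\mathsf d_i\|+\|\Gamma(\phi,\mathsf d)_i\|\le\Lambda\vartheta\eta^i/T . \tag{14}$$

Now take coefficients in $r=s\rho-(F-F(\theta_0))$ and use (12). The $\mathbf q$-component gives
$$Q_i=\kappa\mathbf 1_{i=1}-\sqrt m\,(\mathsf a\mathsf s)_i+O(\Lambda\vartheta\eta^{i-1}), \tag{15}$$
so $|Q_i|\le\Lambda\eta^{i-1}$. The $\mathbf p$-component gives $\int_0^T|\mathsf b_i|\le\Lambda\eta^i$ for $i\ge1$, and this also holds for $i=0$. Consequently,
$$\mathcal I|(Q\mathsf s)_i|+\mathcal I|(Q\mathsf a)_i|\le\Lambda T^{-1/2}\eta^i,\qquad\mathcal I|(Q\mathsf b)_i|\le\Lambda\eta^i/T. \tag{16}$$

**Step 2: a closed system.** Differentiating (12) gives
$$\sqrt m\,D_u\phi=\langle\mathbf p,u\rangle\Gamma(\phi,\mathsf b)+\langle\mathbf q,u\rangle\bigl(\mathsf s\,\Gamma(\phi,\mathsf a)+\mathsf a\,\Gamma(\phi,\mathsf s)\bigr)+\langle u,\Gamma(\phi,\mathsf d)\rangle. \tag{17}$$
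Take $\phi=\mathsf b$ and evaluate at $\theta_0$. By (3), (14) and Lemma A.5, $|\langle\mathbf p,u\rangle|\le\Lambda T^{-1/2}\|u\|_+$. Hence $\mathcal I|P_i|\le\Lambda T^{-1/2}\eta^i$.

Next put $u=r$ in (17), integrate in time, and take the $i$-th coefficient. Write $\approx$ for equality up to $\Lambda\eta^i/T$. The $\mathsf d$-term is $\approx0$ by (14). In the other terms, a coefficient of $\Gamma$ of positive order brings a second factor $T^{-1/2}$, by (13). Thus, for $\phi\in\{\mathsf a,\mathsf b,\mathsf s,\mathsf k\}$ and $i\ge1$,
$$\phi_i\approx\Gamma_0(\phi,\mathsf b)\,\mathcal IP_i+\Gamma_0(\phi,\mathsf a)\,\mathcal I(Q\mathsf s)_i+\Gamma_0(\phi,\mathsf s)\,\mathcal I(Q\mathsf a)_i .$$
When $\Gamma_0$ pairs an even scalar with an odd one, it is $O(\Lambda m^{-1/2})$, and that term can be dropped.

To eliminate $P_i$, set
$$\mathsf c=\mathsf a-\frac{\Gamma_0(\mathsf a,\mathsf b)}{\Gamma_0(\mathsf b,\mathsf b)}\,\mathsf b,\qquad g_1=\Gamma_0(\mathsf a,\mathsf a)-\frac{\Gamma_0(\mathsf a,\mathsf b)^2}{\Gamma_0(\mathsf b,\mathsf b)},\qquad g_2=\Gamma_0(\mathsf s,\mathsf s),\qquad g_3=\Gamma_0(\mathsf k,\mathsf s).$$
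All three numbers $g_1,g_2,g_3$ lie in $[c_0,\Lambda]$. By (16), $\mathcal I(Q\mathsf a)_i\approx\mathcal I(Q\mathsf c)_i$. We obtain
$$\mathsf c_i\approx g_1\,\mathcal I(Q\mathsf s)_i,\qquad\mathsf s_i\approx g_2\,\mathcal I(Q\mathsf c)_i,\qquad\mathsf k_i\approx(g_3/g_2)\,\mathsf s_i. \tag{18}$$

**Step 3: solving the system.** Let $h(t)=\sqrt{g_1g_2}\,\kappa t/\sqrt m$. We claim that, up to errors $O(\Lambda\vartheta\delta\eta^i)$,
$$\mathsf s_i=\delta\,\frac{h^i}{i!}\,\mathbf 1_{i\text{ even}},\qquad\mathsf c_i=\delta\sqrt{\frac{g_1}{g_2}}\,\frac{h^i}{i!}\,\mathbf 1_{i\text{ odd}}. \tag{19}$$
This holds for $i=0$. Suppose it holds below $i$, so that $|\mathsf s_l|+|\mathsf c_l|\le\Lambda\delta\eta^l$ for $l<i$.

For $1\le l\le i$, we then have $|(\mathsf a\mathsf s)_l|\le\Lambda T^{-1/2}\delta\eta^l$. For the term $\mathsf a_0\mathsf s_l$, this uses $|\mathsf a_0|\le\Lambda m^{-1/2}\le\Lambda\delta$ and (13). Since $\delta\sqrt T=\vartheta$, equation (15) becomes
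$$Q_l=\kappa\mathbf 1_{l=1}+O(\Lambda\vartheta\eta^{l-1}).$$
Hence $(Q\mathsf s)_i=\kappa\mathsf s_{i-1}+O(\Lambda\vartheta\delta\eta^{i-1})$, and likewise for $\mathsf c$. Integrating in (18) and using $T^{-1}\le\vartheta\delta$ proves (19) at $i$.

In particular, uniformly over $\|\rho\|\le1$,
$$\mathsf k_j(T)[\rho]=\frac{g_3\,g_1^{j/2}g_2^{j/2-1}}{j!}\,\delta\eta^j\langle\mathbf q,\rho\rangle^j+O(\Lambda\vartheta\delta\eta^j). \tag{20}$$

**Step 4: testing against a parity.** Divide the samples into $j$ blocks, each with $n/(2j)$ points from each cluster. For $\varsigma\in\{\pm1\}^j$, define $y^\varsigma$ on block $l$ to be $\varsigma_l$ in cluster 1 and $-\varsigma_l$ in cluster 2. Then
$$\langle\mathbf q,y^\varsigma\rangle=\frac{\gamma_1+\gamma_2}{2\bar\gamma j}\sum_l\varsigma_l .$$
Let $\mathcal L(g)=2^{-j}\sum_\varsigma\varsigma_1\cdots\varsigma_j\,g(y^\varsigma)$. This functional annihilates every polynomial of degree below $j$, and it sends $(\sum_l\varsigma_l)^j$ to $j!$.

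By Theorem 2.1(b), $K_T$ differs from $K_T^{[j]}$ by at most $\Lambda T^{-1/2}\eta^{j+2}\le\vartheta\delta\eta^j$. As a function of $y$, the kernel $K_T^{[j]}=\sum_{i\le j}\mathsf k_i(T)[y-F(\theta_0)]$ equals $\mathsf k_j(T)[y]$ plus a polynomial of lower degree. So (20) gives, for every $\Pi$ of degree below $j$,
$$\max_y|K_T-\Pi|\ \ge\ \mathcal L(K_T-\Pi)=\mathcal L(K_T)\ \ge\ (c_1-\Lambda\vartheta)\,\delta\eta^j ,$$
where $c_1>0$ is a constant. Choose $B$ so large that $\Lambda\vartheta\to0$. Since $\delta\eta^j=\vartheta\,T^{k+3/2}/m^{k/2+1}$, the theorem follows. ∎

### A.4 Proof of Proposition 2.3

Let $w_l$ be the rows of $W^1$. Define
$$g_u(w)=\frac1n\sum_iu_i\sigma(w^\top x_i),\qquad S_p(u;w)=\sum_{q\le p}\|\nabla^qg_u(w)\|_{\rm HS}^2 .$$
Each $S_p(\cdot\,;w_l)$ is a positive semidefinite quadratic form of tame norm, and $\mathbb ES_p(u;w)\le C_p\|u\|^2$.

We use the matrix Chernoff inequality (Tropp, 2012). Take $m$ i.i.d. positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $L$. Their average lies between $I/2$ and $2I$ with probability at least $1-2ne^{-m/(8L)}$.

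Truncate our forms at norm $\Lambda$. This changes their mean by at most $1/m$ and, on our event, changes no sample. Add $\Lambda(\log m)^2I/m$, normalize by the mean, and apply the inequality. We find that, for all $u$, each of $\frac1m\sum_lS_p(u;w_l)$ and $\mathbb ES_p(u;w)$ is at most twice the other plus $\Lambda\|u\|^2/m$.

The $a$-block of $J^*u$ has squared norm $\frac1m\sum_lS_0(u;w_l)$. Since $\tau\le m$, it follows that $\mathbb ES_0\le\Lambda\tau^{-1}\|u\|_+^2$.

In the Hermite expansion of $g_u$, the quantity $\mathbb ES_p$ gives degree $q$ a weight comparable to $(1+q)^p$, with dimension-free constants. Hölder's inequality then gives $\mathbb ES_p\le C(\mathbb ES_0)^{1-p/N}(\mathbb ES_N)^{p/N}$. Taking $N$ large, we get
$$\frac1m\sum_lS_p(u;w_l)\le\Lambda\tau^{\epsilon-1}\|u\|_+^2. \tag{21}$$

For $H=1$, $\mathsf k$ is an average over neurons of a function of $(a_l,w_l)$. The operator $\sqrt mD_u$ acts on that function as $g_u\partial_a+a\nabla g_u^\top\nabla_w$. By the product rule,
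$$m^{p/2}|D_{u^p}\cdots D_{u^1}\mathsf k|\le\frac\Lambda m\sum_l\prod_{i=1}^pS_p(u^i;w_l)^{1/2}.$$
For $p\ge2$, apply Cauchy–Schwarz and (21) to two factors, and bound the others by $\Lambda\|u^i\|$. This replaces $\tau^{-1/2}$ by $\tau^{\epsilon-1}$ in the second bound of (7) for $\phi=\mathsf k$.

Put $\bar\eta=\tau/\sqrt m$. Since $\tau\ge1$, both $\eta$ and $\omega$ are at most $\Lambda\bar\eta$. We bound the terms of $\mathsf k_j$ according to the parity of $p$.

- If $p$ is odd, (4) bounds the term by $\Lambda m^{-1/2}\bar\eta^j=\Lambda\bar\eta^{j+1}/\tau$.
- If $p$ is even, the term is at most $\Lambda\tau^{\epsilon-1}\bar\eta^j$. When $j$ is odd it gains a further factor $\bar\eta$, as in Step 2 of Section A.2.

Hence $|\mathsf k_j|\le\Lambda\tau^{\epsilon-1}\bar\eta^{k+2}$ for each fixed $j>k$. Finally, apply Theorem 2.1(b) at a fixed degree so large that its error is below this bound. ∎

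## B Calculations for the Two-Cluster Instance

### B.1 Proof of Lemma A.4

By Lemma A.1, it suffices to bound the mean of $\partial_{U_p}\cdots\partial_{U_1}\mathsf d^\iota$ by $\Lambda m^{-1/2}$. The fields neither depend on nor move the column $(G_l)_l=W^1e_\iota$. We condition on all other weights.

Composing the local flows of the fields gives a family $\theta(s)$, $s\in\mathbb R^p$, with
$$\partial_{U_p}\cdots\partial_{U_1}g=\partial_{s_1}\cdots\partial_{s_p}\,g(\theta(s))\big|_{s=0}.$$
The *jet* of a quantity is the list of its derivatives at $s=0$ over all subsets of $s_1,\dots,s_p$. By Lemma A.1, the entries of $a$, $\xi$, $\alpha w$ and $W$ have tame jets. Derivatives of positive order of the entries of $W$ are $m^{-1/2}$ times tame.

By (11), the second-layer preactivations of $x_\iota$ are
$$z_i(s)=\gamma_c\xi_i(s)+m^{-1/2}\sum_lW_{il}(s)\chi_l(s),\qquad\chi_l=\sigma(\gamma_c\alpha w_l+\beta_cG_l)-\gamma_c\sigma(\alpha w_l).$$
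The jets $X_l$ of the $\chi_l$ are conditionally independent and centered, with tame conditional moments. Call their covariance matrices $C_l$.

The mixed derivative of $a_i\sigma(z_i)$ is a fixed smooth function of the jets of $a_i$ and $z_i$, and its derivatives have polynomial growth. We make three replacements inside its conditional expectation.

1. *Replace $W_{il}(s)$ by $W_{il}(0)$.* The jet of $z_i$ changes by $m^{-1}$ times a sum of $m$ independent centered terms with tame moments. The cost is $m^{-1/2}$ times tame.

2. *Replace the $X_l$, one at a time, by centered Gaussians with covariances $C_l$.* This is Lindeberg's method. A third-order Taylor expansion bounds the cost by $m^{-3/2}\sum_l|W_{il}|^3$ times tame, which is $m^{-1/2}$ times tame.

3. *Replace the resulting covariance $\frac1m\sum_lW_{il}^2C_l$ by $\frac1m\sum_lC_l$.* By Gaussian interpolation, the cost is tame times the norm of the difference. Let $M_{il}=W_{il}^2-1$. Averaged over $i$, that norm is at most $m^{-3/2}\|M\|_{\rm op}(\sum_l|C_l|^2)^{1/2}$. The entries of $M$ are independent, centered and subexponential, so $\|M\|_{\rm op}/\sqrt m$ is tame, by symmetrization and the noncommutative Khintchine inequality. The average cost is again $m^{-1/2}$ times tame.

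The final Gaussian vector is the jet of a centered Gaussian process with covariance $\frac1m\sum_l\mathbb E_G[\chi_l(s)\chi_l(s')]$. Its variance at $s$ is $\gamma_c^2\mathsf u_c(s)-1$. By (11), the conditional expectation is now the mixed derivative of $\gamma_ca_i(s)\psi(\xi_i(s),\mathsf u_c(s))$. Averaging over $i$ gives the mixed derivative of $\gamma_c\Psi(\mathsf u_c)$, as required. ∎

### B.2 Proof of Lemma A.5

**The choice of $\alpha$.** Let $p_c=\beta_c^2/\gamma_c^2$, so that $p_1=\frac12$ and $p_2=\frac15$. Let $L(v)=\mathbb E|Y||Y'|$, where $Y,Y'$ are centered and jointly Gaussian with variances $\alpha^2+1$ and covariance $\alpha^2+v$. The definition of $\sigma$ gives
$$\mathbb E\mathsf u_c=1-p_c+2\bigl(L(p_c)-L(0)\bigr).$$
Gaussian differentiation gives $L'(v)=\mathbb E[\operatorname{sign}Y\operatorname{sign}Y']=\frac2\pi\arcsin\frac{\alpha^2+v}{\alpha^2+1}$. Therefore
$$\mathbb E\mathsf s=S(\alpha):=\int_{1/5}^{1/2}\Bigl(\frac4\pi\arcsin\frac{\alpha^2+v}{\alpha^2+1}-1\Bigr)dv .$$
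We have $S(0)<0<S(\infty)$ and $S'>0$ on $(0,\infty)$. So $S$ has a unique zero $\alpha_*>0$. Choose $\alpha$ with $S(\alpha)=\delta$. Then $\alpha\to\alpha_*$.

**The entry $\Gamma_0(\mathsf s,\mathsf s)$.** Write $\mathsf s=\frac1m\sum_l\varphi(w_l)$. Here $\varphi$ is a fixed function of $\alpha w_l$, and $\varphi'$ is bounded. Differentiating in $\alpha$ gives $\mathbb E[G\varphi'(G)]=\alpha S'(\alpha)$, which is bounded below by a positive constant. Hence
$$\mathbb E\Gamma(\mathsf s,\mathsf s)=\mathbb E\varphi'(G)^2\ge(\alpha S'(\alpha))^2,$$
and Lemma A.1 gives concentration.

**The Gram matrix of $(\mathsf a,\mathsf b)$.** This matrix dominates the contribution of the $a$-block of the gradients. Given $w$, the $\xi_l$ are i.i.d. Gaussian. Moreover, $\mathsf u_1$ and $\mathsf u_2$ converge in probability to a common constant $u_*$.

By the law of large numbers, the $a$-block contribution converges to the $L^2$ Gram matrix of nonzero multiples of $\partial_u\psi(Z,u_*)$ and $\psi(Z,u_*)$, where $Z\sim N(0,\mathbb E\sigma(\alpha_*G)^2)$. The first function is positive and bounded, and the second is unbounded. They are linearly independent, so the limit is positive definite.

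**The entry $\Gamma_0(\mathsf k,\mathsf s)$.** For an input $x$, put $z=W^1x$ and $\Sigma=\frac1m\sum_l\sigma(z_l)^2\ge\sigma(0)^2$. Let $Z\sim N(0,\Sigma)$ and $\chi=(\sigma')^2$. Integrating out $a$ and $W$, with Gaussian integration by parts, gives
$$\mathbb E\bigl[|\nabla f(x)|^2\,\big|\,W^1\bigr]=N(\Sigma)+\frac{|x|^2}m\sum_l\chi(z_l)\Bigl(\mathbb E\chi(Z)+\frac{\sigma(z_l)^2}m\,\mathbb E\chi''(Z)\Bigr), \tag{22}$$
where $N(\Sigma)=\mathbb E\sigma(Z)^2+\Sigma\,\mathbb E\chi(Z)$. The last term of (22) is the contribution of $W^1$. Both $\sigma^2$ and $\chi$ increase with $|z|$, so $N'>0$.

Now take $x=\mu e_0$, so that $z=\mu w$. Since $\Gamma(\mathsf k,\mathsf s)=\sum_l\varphi'(w_l)\partial_{w_l}\mathsf k$, its mean is obtained by applying this derivative to (22). The last term contributes $O(\mu^3)$. Expanding the first term at $\mu=0$, where $\sigma'(0)=0$, we get uniformly in $m$
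$$\mathbb E\Gamma(\mathsf k,\mathsf s)=2\mu^2N'(\sigma(0)^2)\,\sigma(0)\,\sigma''(0)\,\alpha S'(\alpha)+O(\mu^3).$$
For a small fixed $\mu$, this is bounded below by a positive constant. Lemma A.1 again gives concentration.

**The eigenvalue $\lambda$.** Among the training outputs, the column $W^1e_\iota$ affects only $f(x_\iota)$. Hence $\mathbf K(\theta_0)$ dominates the diagonal matrix with entries $\beta_c^2\,|\partial f(x_\iota)/\partial z^1|^2$. Each entry is a scalar, and the last term of (22) shows that its mean is bounded below by a positive constant. By Lemma A.1, all these entries are at least $c_0$ with probability $1-o(1)$. ∎
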